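# Injective Information State Embeddings Are Lossless in Cooperative Multi-Agent Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperating agents with partial observations must plan over private histories that grow with time. Mao, Zhang, Miehling and Başar proposed to plan over an *information state embedding* instead, and bounded the resulting change in the value function by $(T-t+1)(\epsilon+L_V\delta)$. We give a short proof of their theorem by showing that, under its hypotheses, the change is zero. The embedding is assumed to be injective, so the original and embedded dynamic programs choose among the same decision rules, and one backward induction identifies their values. The argument needs no Wasserstein distance, duality, Lipschitz continuity or error recursion.

## I. Introduction

In cooperative multi-agent reinforcement learning (MARL) under partial observability, agents share a reward but not their observations. Planning can be assigned to a virtual coordinator, who sees the common information and tells each agent how to turn its private information into an action [1]. Private information accumulates over time, so it is natural to encode it before planning and to ask how much value the encoding loses.

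Mao, Zhang, Miehling and Başar [2] studied this question for injective encodings. Suppose that an encoding predicts rewards within $\epsilon$ and the next belief within Wasserstein distance $\delta$, and that the embedded value functions are $L_V$-Lipschitz. Their main theorem states that, over a horizon $T$, the two value functions at time $t$ differ by at most $(T-t+1)(\epsilon+L_V\delta)$. Their proof transfers an optimal decision rule to the embedded space, estimates the reward and the continuation value separately, and accumulates the errors.

In this paper, we show that no estimate is needed. A rule and its transferred version are the same policy. Both action-value functions are therefore expectations under one probability measure, and by induction their integrands agree.

**Related Work.** The coordinator formulation is due to Nayyar, Mahajan and Teneketzis [1], and the dynamic program on sufficient private information is due to Tavafoghi, Ouyang and Teneketzis [3]. The analysis in [2] adapts the approximate information state method of [4], which was developed further in [5].

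Closest to our observation is a comment of Kao and Subramanian [6], who point out that the injective maps of [2] do not reduce policy complexity. They still describe the guarantee of [2] as a gap linear in the remaining time, and go on to study non-injective maps under different conditions, with a quadratic bound. We are not aware of an earlier statement that the gap in [2] vanishes.

Both of our ingredients are known. Transferring a rule through an injective map is the "oracle" construction of [2], which we apply to every rule. The induction is the standard one for exact abstractions, as for information states [5] and homomorphisms of Markov decision processes [7]. We carry out both steps in full.

**Contribution.** **1)** We prove Theorem 1 of [2] in the stronger form of an equality, from a subset of its hypotheses. **2)** We give two examples showing that the bound fails without injectivity, or if the two beliefs are computed from different past strategies.

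**Notation.** Random variables, their values and their ranges are written $X$, $x$ and $\mathcal X$. Time is a subscript and the agent is a superscript. An omitted superscript denotes the tuple over all agents, as in $A_t=(A_t^1,\dots,A_t^N)$. The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$.

## II. Model and Preliminaries

We use the model of [2], [3]. There are $N$ agents and times $t=1,\dots,T$. The state $X_t$, private observations $Y_t^i$, common observation $Z_t$ and actions $A_t^i$ take finitely many values and satisfy

$$
\begin{aligned}
X_{t+1}&=f_t(X_t,A_t,W_t^x),\\
Y_{t+1}^i&=l_{t+1}^i(X_{t+1},A_t,W_{t+1}^i),\\
Z_{t+1}&=l_{t+1}^c(X_{t+1},A_t,W_{t+1}^c),
\end{aligned}\tag{1}
$$

where $X_1$ and all the noise variables $W$ are independent. The common information is $C_t=(Z_1,\dots,Z_t)$. The remaining observations and past actions of agent $i$ form its private information $P_t^i$. Each agent draws its action, using independent randomization, from a policy $g_t^i(P_t^i,C_t)$. The team then receives the reward $R_t=R_t(X_t,A_t)$.

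Each agent holds *sufficient private information* $S_t^i=\zeta_t^i(P_t^i,C_t;g_{1:t-1})$. The sufficiency conditions of [3] serve to set up the dynamic program below and to relate it to the team problem. Our proof uses only the definition of that program.

**Definition 1** (Common belief and prescriptions [1], [3]). The *common belief* $\Pi_t$ is the conditional law of $(X_t,S_t)$ given $C_t$, under the strategies used before time $t$. A *prescription* at time $t$ is a tuple $\gamma$ of maps $\gamma^i:\mathcal S_t^i\to\Delta(\mathcal A_t^i)$. The agents *apply* $\gamma$ if each draws $A_t^i$ from $\gamma^i(S_t^i)$. The *Bayes update* $\psi_{t+1}^\gamma$ is the map that then gives the next belief: $\Pi_{t+1}=\psi_{t+1}^\gamma(\Pi_t,Z_{t+1})$.

The coordinator's dynamic program is $V_{T+1}=0$ and

$$
\begin{aligned}
Q_t(\pi,\gamma)&=\mathbb E_{\pi,\gamma}\big[R_t+V_{t+1}\big(\psi_{t+1}^\gamma(\pi,Z_{t+1})\big)\big],\\
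V_t(\pi)&=\max_\gamma Q_t(\pi,\gamma).
\end{aligned}\tag{2}
$$

Under $\mathbb E_{\pi,\gamma}$, the pair $(X_t,S_t)$ has law $\pi$, the agents apply $\gamma$, and the system takes one step of (1).

## III. Information State Embedding

We first recall the embedded program and the hypotheses of [2], and then prove the theorem.

### A. Information State Embedding: Definition

An embedding consists of **injective** maps $\alpha_t^i:\mathcal S_t^i\to\hat{\mathcal S}_t^i$. Injectivity is a standing assumption of [2, Section III-A] and is used in the proof given there. Put $\hat S_t^i=\alpha_t^i(S_t^i)$. An *embedded strategy* draws $A_t^i$ from a distribution $\hat g_t^i(\hat S_t^i,C_t)$.

Replacing $S_t$ by $\hat S_t$ in Definition 1 gives the embedded objects. The belief $\hat\Pi_t$ is the conditional law of $(X_t,\hat S_t)$ given $C_t$, prescriptions are tuples of maps $\hat\gamma^i:\hat{\mathcal S}_t^i\to\Delta(\mathcal A_t^i)$, and the Bayes update is $\hat\psi_{t+1}^{\hat\gamma}$. The embedded program is $\hat V_{T+1}=0$ and

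$$
\begin{aligned}
\hat Q_t(\hat\pi,\hat\gamma)&=\mathbb E_{\hat\pi,\hat\gamma}\big[R_t+\hat V_{t+1}\big(\hat\psi_{t+1}^{\hat\gamma}(\hat\pi,Z_{t+1})\big)\big],\\
\hat V_t(\hat\pi)&=\max_{\hat\gamma}\hat Q_t(\hat\pi,\hat\gamma).
\end{aligned}\tag{3}
$$

The two programs are compared at one realization of the system: $\pi_t$ and $\hat\pi_t$ are the values of $\Pi_t$ and $\hat\Pi_t$ for the same past strategies and the same $c_t$. This convention is implicit in [2], and Example 2 shows that the bound is false without it.

The following two hypotheses supply the constants in the bound. Our proof uses neither.

**Definition 2** ($(\epsilon,\delta)$-embedding [2]). The embedding has tolerances $\epsilon,\delta\ge0$ if, for all times and realizations:

(a) $\big|\mathbb E[R_t\mid\pi_t,s_t,a_t]-\mathbb E[R_t\mid\hat\pi_t,\hat s_t,a_t]\big|\le\epsilon$;

(b) the laws of $\hat\Pi_{t+1}$ given $(\pi_t,s_t,a_t)$ and given $(\hat\pi_t,\hat s_t,a_t)$ are within Wasserstein distance $\delta$.

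**Assumption 1** ([2]). Every $\hat V_t$ is $L_V$-Lipschitz in the Euclidean norm.

### B. Information State Embedding: Equality of Values

For an embedded prescription $\hat\gamma$, let $\hat\gamma\circ\alpha_t$ denote the prescription with components $\hat\gamma^i\circ\alpha_t^i$.

**Theorem 1.** *Let the maps $\alpha_t^i$ be injective. For every $t\le T$, all past strategies $\hat g_{1:t-1}$, and every $c_t$ of positive probability,*

$$
Q_t(\pi_t,\hat\gamma\circ\alpha_t)=\hat Q_t(\hat\pi_t,\hat\gamma)\quad\text{for all }\hat\gamma,\tag{4}
$$

$$
V_t(\pi_t)=\hat V_t(\hat\pi_t).\tag{5}
$$

*In particular, Theorem 1 of [2] holds: under Definition 2 and Assumption 1, any optimal prescriptions $\gamma^*$ in (2) and $\hat\gamma^*$ in (3) satisfy*

$$
\big|Q_t(\pi_t,\gamma^*)-\hat Q_t(\hat\pi_t,\hat\gamma^*)\big|
=\big|V_t(\pi_t)-\hat V_t(\hat\pi_t)\big|
\le (T-t+1)(\epsilon+L_V\delta).\tag{6}
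$$

*Proof.* We use backward induction on $t$, for all past strategies and realizations at once. At time $T+1$, both sides of (5) are zero. Assume (5) at time $t+1$, and fix $\hat g_{1:t-1}$, $c_t$ and $\hat\gamma$.

Put $\gamma=\hat\gamma\circ\alpha_t$. Since $\gamma^i(S_t^i)=\hat\gamma^i(\hat S_t^i)$, applying $\gamma$ and applying $\hat\gamma$ are the same policy. Let the agents use this policy at time $t$, after $\hat g_{1:t-1}$. In the resulting system,

$$
\begin{aligned}
Q_t(\pi_t,\gamma)
&=\mathbb E\big[R_t+V_{t+1}(\Pi_{t+1})\mid C_t=c_t\big]\\
&=\mathbb E\big[R_t+\hat V_{t+1}(\hat\Pi_{t+1})\mid C_t=c_t\big]
=\hat Q_t(\hat\pi_t,\hat\gamma).
\end{aligned}\tag{7}
$$

The outer equalities are the definitions (2) and (3): given $C_t=c_t$, the pairs $(X_t,S_t)$ and $(X_t,\hat S_t)$ have laws $\pi_t$ and $\hat\pi_t$, the new noise is independent of them, and the Bayes updates return $\Pi_{t+1}$ and $\hat\Pi_{t+1}$. The middle equality is the induction hypothesis at each $c_{t+1}=(c_t,z_{t+1})$ of positive probability. This proves (4).

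Every prescription $\gamma$ has the form $\hat\gamma\circ\alpha_t$. Indeed, set $\hat\gamma^i(\alpha_t^i(s))=\gamma^i(s)$, which is unambiguous by injectivity, and choose $\hat\gamma^i$ arbitrarily outside the image of $\alpha_t^i$. Maximizing (4) over $\hat\gamma$ therefore gives (5) and completes the induction.

Finally, $Q_t(\pi_t,\gamma^*)=V_t(\pi_t)$ and $\hat Q_t(\hat\pi_t,\hat\gamma^*)=\hat V_t(\hat\pi_t)$, so both differences in (6) are zero. ∎

The theorem also identifies the optimizers: $\hat\gamma$ is optimal in (3) exactly when $\hat\gamma\circ\alpha_t$ is optimal in (2).

**Remark 1.** The statement in [2] also fixes a realization $p_t$ of the private information. None of the quantities in (6) depends on it, so (6) holds for every such realization.

**Remark 2.** The tolerances play no role because they can always be taken to be zero. The belief $\hat\Pi_t$ is the image of $\Pi_t$ under the injective map $(x,s)\mapsto(x,\alpha_t(s))$, so $(\Pi_t,S_t)$ and $(\hat\Pi_t,\hat S_t)$ determine each other. Each part of Definition 2 thus conditions on the same event twice, and every injective embedding is a $(0,0)$-embedding.

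## IV. Examples

The proof uses injectivity and a common past for the two beliefs. We now show that Definition 2 and Assumption 1 cannot replace either condition.

Both examples have one agent, $T=2$, binary actions and a constant common observation. The state $X_1$ is a fair bit, $X_2=\mathbf 1\{A_1=X_1\}$, and $R_2=X_2$. The agent observes the state, so $S_t=Y_t=X_t$ is sufficient. We take $\hat{\mathcal S}_t=\{0,1\}$.

The common beliefs are nonrandom, so Definition 2(b) holds with $\delta=0$. Assumption 1 holds because $\hat V_2$ is linear and $\hat V_1$ is a maximum of four linear functions, one for each deterministic prescription.

**Example 1** (A non-injective map). Let $R_1=0$, let $\alpha_1$ be constant, and let $\alpha_2$ be the identity. Each $R_t$ is a function of $\hat S_t$, so $\epsilon=0$. The rule $A_1=S_1$ gives $V_1(\pi_1)=1$. Under any embedded prescription, $A_1$ is independent of $X_1$, so $\hat V_1(\hat\pi_1)=1/2$. Hence (6) fails.

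**Example 2** (Different past strategies). Let both maps $\alpha_t$ be the identity, and let $R_1=\mathbf 1\{A_1\ne X_1\}$. Each $R_t$ is a function of $(\hat S_t,A_t)$, so again $\epsilon=0$. Compute $\pi_2$ from the strategy that plays $A_1=X_1$ with probability $3/4$, and $\hat\pi_2$ from the one that does so with probability $1/4$. Then $V_2(\pi_2)=3/4$ and $\hat V_2(\hat\pi_2)=1/4$, so (6) fails. This happens even though both strategies are optimal, since $R_1+R_2=1$ always.

## V. Concluding Remarks and Future Directions

We have proved the value bound of [2] by showing that an injective embedding leaves the coordinator's values unchanged. Any loss in a practical implementation must therefore come from something outside the theorem, such as merged private states, inexact beliefs or inexact optimization. Merging states is the subject of [6], and Example 1 shows that it requires conditions beyond Definition 2. It would be useful to find conditions for merging that can be checked from data and admit a comparably short analysis.
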